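\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\br}{\mathbb R}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\GP}{GP}

\title{A Short Proof of the Limit Theorems for Resampling Tests with Incomplete Paired Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Baumeister, Amro, Smaga and Pauly proposed supremum- and integral-type tests for comparing two mean functions when some matched pairs lack one of their curves.
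Their main results give the limit laws of the test statistics, of a permutation version and of a parametric bootstrap version.
We derive all three, under the original assumptions, from one elementary estimate for weighted sums of independent curves.
The estimate controls the means and standard deviations of the original and resampled data together, so that only finite-dimensional calculations remain.
No functional central limit theorem or uniform law of large numbers is quoted.
The proof also shows that the permutation limit stated for fixed alternatives needs two additional covariance terms.
The conclusions about level and consistency are unchanged.

\textbf{Keywords:} Chaining, Matched pairs, Missing data, Parametric bootstrap, Permutation test.

\section{Introduction and Motivation}\label{sec:intro}
Many studies record two curves per subject, for example before and after a treatment, and ask whether the mean curves agree.
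For complete pairs, \citet{smaga} took the integral or supremum of squared point-wise paired $t$-statistics.
For scalar pairs with missing entries, \citet{amro} combined a paired statistic with a Welch statistic.
\citet{baps} joined these constructions to handle pairs in which a whole curve may be absent.
Their theory consists of a limit theorem for the test statistics (their Theorem~2) and its permutation and bootstrap counterparts (their Theorems~3 and~6).

Their proofs, the only ones we know, treat each sampling scheme separately, and within each scheme they treat means and variances separately.
They import two functional central limit theorems and two uniform consistency results from \citet[Lemmas~5--8]{munko}.
The permutation part further uses the conditional multiplier and permutation theorems for Donsker classes \citep[Theorems~2.9.6 and~3.8.1]{vw}, results of \citet{janssen} and \citet{newey}, and a maximal inequality for squared curves.
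The subsequent paper of \citet{bps}, on missingness in one arm, also builds on empirical process theory and on \citet{munko}.

In this paper, two observations replace these tools.
First, every original, permuted or bootstrapped curve, and every numerator of a $t$-statistic, is a weighted sum of independent curves with weights of unit size that are independent of the data.
Second, a sample standard deviation is a seminorm of the sample, so its oscillation is bounded by that of the individual curves.
The resulting proof
\begin{enumerate}
\item covers all three theorems with a single chaining estimate, proved in a few lines,
\item includes the continuity of the limiting distribution functions, which is needed for their uniform approximation,
\item and gives the correct permutation limit under fixed alternatives.
\end{enumerate}
The last point concerns the only assertion of the three theorems that we do not prove as printed.
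Proposition~\ref{prop:counter} shows that it is false, and Theorem~\ref{thm:perm} contains its replacement.

The individual devices are known, and our contribution is their combination.
Chaining under moment conditions goes back to Kolmogorov; see \citet{pisier} for general index sets and \citet{dette} for functional data.
Conditioning on resampling weights is used for scalar $t$-statistics by \citet{csorgo}, among others.
That unconditional arguments suffice for conditional limit theorems is an idea of \citet{hoeffding}, developed for processes by \citet{bk}.
We implement it by conditioning on events, as in the mixing convergence of \citet{renyi}.
The coupling used for permutations is due to \citet{hajek}.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:methods} defines the procedures and states the three theorems, numbered as in \citet{baps}.
Section~\ref{sec:discussion} comments on the assumptions, and Appendix~\ref{sec:proofs} contains the proofs.

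\section{A Model for Incomplete Pairs of Curves}\label{sec:model}
Write $C^d(\T)$ for the continuous $\br^d$-valued functions on a compact pseudometric space $(\T,\zeta)$, with the supremum norm.
Let $\mathbf X=\boldsymbol\eta+\mathbf V$, where $\boldsymbol\eta=(\eta_1,\eta_2)^\top\in C^2(\T)$ is the mean function.
The covariance functions of $X_1$, $X_2$ and $X_1-X_2$ are $\gamma_1$, $\gamma_2$ and $\gamma_{1-2}$.
With $\delta=\eta_1-\eta_2$, the testing problem is
\[
\mathcal H_0:\delta\equiv0\qquad\text{against}\qquad\mathcal H_1:\delta\not\equiv0 .
\]
The subjects $1,\dots,n$ carry independent copies $(x_{1j},x_{2j})^\top$ of $\mathbf X$ and form consecutive blocks $\B_1,\B_2,\B_3$ of sizes $n_1,n_2,n_3\ge2$.
Both curves are observed in $\B_1$, only the first in $\B_2$, and only the second in $\B_3$.
The observed data are denoted by $\mathbf x$.
Curves are missing completely at random, so we may condition on the pattern and regard the blocks as fixed.
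Put
\[
\B=\B_2\cup\B_3,\qquad N=n_2+n_3,\qquad p=n_2/N,\qquad q=n_3/N .
\]
Limits refer to $\min\{n_1,n_2,n_3\}\to\infty$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$-norm of a random variable.
The packing number $\D(\epsilon)$ is the largest size of a subset of $\T$ whose pairwise distances exceed $\epsilon$.
The following conditions are those of \citet{baps}.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $\mathbf V$ is a centred random element of $C^2(\T)$.
\item $\E|\mathbf V(t^*)|^J<\infty$ for some $t^*\in\T$ and some $J\ge2$.
\item The covariance matrix of $\mathbf V(t)$ is positive definite for each $t$.
\item $n_i/N\to\kappa_i>0$ for $i=1,2,3$.
\item $\E|\mathbf V(s)-\mathbf V(t)|^J\le C\zeta(s,t)^J$ for a constant $C$ and all $s,t$, and $\int_0^\nu\D(\epsilon)^{2/J}d\epsilon<\infty$ for some $\nu>0$.
\end{enumerate}
\end{ass}

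In particular, $\gamma_1$, $\gamma_2$ and $\gamma_{1-2}$ are finite, continuous, and positive on the diagonal.

\section{Test Statistics and Limit Theorems}\label{sec:methods}
Reduce each subject to one curve:
\[
y_j=x_{1j}-x_{2j}\ \ (j\in\B_1),\qquad
y_j=x_{1j}-\eta_2\ \ (j\in\B_2),\qquad
y_j=x_{2j}-\eta_2\ \ (j\in\B_3).
\]
The unknown $\eta_2$ cancels from all statistics below, including the resampled ones.
The centred curves $v_j=y_j-\E y_j$ are independent, and
\begin{equation}\label{eq:y}
y_j=v_j+\mathbf 1\{j\notin\B_3\}\,\delta .
\end{equation}
For any sample of curves $z=(z_1,\dots,z_n)$, let $\bar z_i(t)$ and $s_i^2(t)$ be the sample mean and the unbiased sample variance in block $\B_i$.
Define
\begin{equation}\label{eq:WR}
W_1=\sqrt{n_1}\,\bar z_1,\quad R_1=s_1,\quad
W_2=\sqrt{Npq}\,(\bar z_2-\bar z_3),\quad R_2=\sqrt{qs_2^2+ps_3^2}.
\end{equation}
For $z=y$, the ratio $W_1/R_1$ is the paired $t$-statistic and $W_2/R_2$ is the Welch statistic.
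Given $a_n\in[0,1]$ with $a_n\to a$, for instance $a_n=2n_1/(n+n_1)$, set
\[
\ell_n(z)=\Lambda\Bigl(\sqrt{a_n}\,(W_1/R_1)^2+\sqrt{1-a_n}\,(W_2/R_2)^2\Bigr),
\]
where $\Lambda(f)=\sup_\T f$ or $\Lambda(f)=\int_\T f(t)\,dt$.
These two choices make $\ell_n(y)$ the statistics $S_n(\mathbf x)$ and $I_n(\mathbf x)$ of \citet{baps}, and every result below holds for both.
For the integral, $\T$ is a nondegenerate compact interval with its usual topology.
We put $\ell_n(z)=0$ if $R_1$ or $R_2$ has a zero.
The probability of this event will be seen to tend to zero, so the convention is immaterial.

For covariance functions $c_1,c_2$ that are positive on the diagonal, let $F[c_1,c_2]$ be the distribution function of
\[
\Lambda\bigl(\sqrt a\,Z_1^2+\sqrt{1-a}\,Z_2^2\bigr),
\]
where $Z_1,Z_2$ are independent centred Gaussian processes with continuous paths and covariances $c_i(s,t)/\sqrt{c_i(s,s)c_i(t,t)}$.
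In each case below, the proof shows that such processes exist.

\begin{thm}\label{thm:null}
Let Assumption~\ref{ass} hold and put $F_0=F[\gamma_{1-2},\,\kappa_3\gamma_1+\kappa_2\gamma_2]$.
Under $\mathcal H_0$, the law of $\ell_n(y)$ converges weakly to $F_0$.
Under $\mathcal H_1$, $\ell_n(y)\pto\infty$.
\end{thm}

\subsection{Resampling Procedures}
Since $F_0$ is unknown, the tests reject when $\ell_n(y)$ exceeds the conditional $(1-\alpha)$-quantile of a resampled statistic given $\mathbf x$, where $0<\alpha<1$.

\subsubsection{Permutation procedure}
Let $\xi_j$, $j\in\B_1$, be uniform random signs and let $\pi$ be a uniform random permutation of $\B$, all independent of each other and of the data.
Swapping within the complete pairs and shuffling the unpaired curves gives
\[
y_j^*=\xi_jy_j\ \ (j\in\B_1),\qquad y_j^*=y_{\pi(j)}\ \ (j\in\B).
\]

\begin{thm}\label{thm:perm}
Let Assumption~\ref{ass} hold and put
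\begin{align*}
c_1^*(s,t)&=\gamma_{1-2}(s,t)+\delta(s)\delta(t),\\
c_2^*(s,t)&=\kappa_2\gamma_1(s,t)+\kappa_3\gamma_2(s,t)+\kappa_2\kappa_3\,\delta(s)\delta(t).
\end{align*}
Under both $\mathcal H_0$ and $\mathcal H_1$,
\[
\sup_{u\in\br}\bigl|\Pr(\ell_n(y^*)\le u\mid\mathbf x)-F[c_1^*,c_2^*](u)\bigr|\pto0 .
\]
\end{thm}

The function $c_2^*$ is the covariance of the mixture of the two marginal laws, as the general theory of permutation tests suggests \citep{chung}.
\citet{baps} state the limit $F[\gamma_{1-2},\kappa_2\gamma_1+\kappa_3\gamma_2]$ under both hypotheses.
Under $\mathcal H_0$ this agrees with Theorem~\ref{thm:perm}.
Under $\mathcal H_1$ the terms in $\delta$ cannot be dropped.

\begin{prop}\label{prop:counter}
There is an alternative satisfying Assumption~\ref{ass} for which $F[c_1^*,c_2^*]\ne F[\gamma_{1-2},\kappa_2\gamma_1+\kappa_3\gamma_2]$ for both choices of $\Lambda$.
\end{prop}

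The statistical conclusions of \citet{baps} remain valid.

\begin{cor}\label{cor:tests}
Under Assumption~\ref{ass}, the permutation tests are consistent.
Their rejection probability under $\mathcal H_0$ tends to $\alpha$ if $\kappa_2=\kappa_3$ or $\gamma_1=\gamma_2$.
Both conclusions also hold for complete data, that is, for $n=n_1\to\infty$ and $a_n=1$, with (A4) and the Welch term omitted.
\end{cor}

\subsubsection{Parametric bootstrap procedure}
The bootstrap draws centred Gaussian pairs and centred Gaussian unpaired curves, using the sample covariance function of the respective block.
After taking differences within the pairs, this gives conditionally independent curves
\[
y_j^{\mathcal P}\sim\GP(0,\hat c_i),\qquad j\in\B_i,\quad i=1,2,3,
\]
where $\hat c_i$ is the unbiased sample covariance function of $(y_j)_{j\in\B_i}$ and $\GP(0,c)$ is the centred Gaussian law with covariance function $c$.

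\begin{thm}\label{thm:boot}
Let Assumption~\ref{ass} hold. Under both $\mathcal H_0$ and $\mathcal H_1$,
\[
\sup_{u\in\br}\bigl|\Pr(\ell_n(y^{\mathcal P})\le u\mid\mathbf x)-F_0(u)\bigr|\pto0 .
\]
\end{thm}

Hence the bootstrap tests are asymptotically exact and consistent; see Section~\ref{sec:rest}.

\section{Discussion}\label{sec:discussion}
The three theorems differ only in their finite-dimensional limits.
Conditioning on the resampling weights gives the same control of the paths in every scheme, and conditioning on the data identifies the limit.
Proposition~\ref{prop:reduction} states this reduction in a form that can be checked for other linear resampling schemes.

The proof also shows that the assumptions have some slack.
The limit $\kappa_1$ is never used.
Moreover, because we work with standard deviations, no chaining of squared curves occurs, and the exponent $2/J$ in (A5) serves only to shorten the proof of Lemma~\ref{lem:sum}.
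Indeed, Theorem~2.2.4 of \citet{vw} states that a continuous process with $\|f(s)-f(t)\|_J\le L\zeta(s,t)$ satisfies
\[
\Bigl\|\sup_{\zeta(s,t)\le r}|f(s)-f(t)|\Bigr\|_J
\le K_{J,L}\Bigl(\int_0^\nu\D(\epsilon)^{1/J}d\epsilon+r\D(\nu)^{2/J}\Bigr)
\quad\text{for all }r,\nu>0 .
\]
If this bound replaces our chaining step, all results follow with $1/J$ in place of $2/J$.
For $\zeta(s,t)=|s-t|^{1/2}$ on an interval, the requirement $J>4$ then becomes $J>2$.

\appendix
\section{Proofs and Mathematical Tools}\label{sec:proofs}
For $k\ge0$, write $\omega_k(f)=\sup\{|f(s)-f(t)|:\zeta(s,t)\le2^{-k}\}$.
Besides the classical limit theorems in $\br^d$ and the continuous mapping theorem, we use two textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item For independent centred real variables $Y_j$ and $J\ge2$, we have $\|\sum_jY_j\|_J\le C_J(\sum_j\|Y_j\|_J^2)^{1/2}$, with $C_J$ depending only on $J$.
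This is the inequality of \citet{mz} followed by Minkowski's inequality.
\item Let $U_n$ be random elements of $C^d(\T)$, possibly on different probability spaces.
If their finite-dimensional laws converge and $\sup_n\E\omega_k(U_n)^2\to0$ as $k\to\infty$, then $U_n$ converges in distribution in $C^d(\T)$.
This follows from the theorems of Arzel\`a--Ascoli and Prokhorov \citep[see][Section~1.5]{vw}.
\end{enumerate}

\subsection{Reduction to Finitely Many Time Points}
Call a random curve $f$ \emph{admissible} if
\[
f=\sum_{j=1}^nw_jv_j+b\,\delta,\qquad \E\sum_{j=1}^nw_j^2\le1,\qquad \E b^2\le1,
\]
for a random vector $(w_1,\dots,w_n,b)$ that is independent of the data.
Its entries may depend on each other in any way.

\begin{lem}\label{lem:sum}
There are numbers $\varepsilon_k\to0$, not depending on the sample sizes, such that $\|\omega_k(f)\|_2\le\varepsilon_k$ for every admissible $f$.
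\end{lem}
\begin{proof}
First let $b=0$ and let the $w_j$ be constants with $\sum w_j^2=1$.
By (F1) and (A5), $\|f(s)-f(t)\|_J\le L\zeta(s,t)$ with $L=2C_JC^{1/J}$.
Choose sets $\T_0\subset\T_1\subset\cdots$ such that $\T_k$ is maximal with pairwise distances exceeding $2^{-k}$.
Each $t$ is then within $2^{-k}$ of some $t_k\in\T_k$.
Put
\[
M_k=\max\{|f(s)-f(t)|:s,t\in\T_{k+1},\ \zeta(s,t)\le3\cdot2^{-k}\}.
\]
Bounding a maximum of $J$th powers by their sum gives $\|M_k\|_J\le3L\,2^{-k}\D(2^{-k-1})^{2/J}$.
By continuity, $|f(t)-f(t_k)|\le\sum_{l\ge k}|f(t_{l+1})-f(t_l)|\le\sum_{l\ge k}M_l$.
Also $|f(s_k)-f(t_k)|\le M_k$ whenever $\zeta(s,t)\le2^{-k}$.
Since $\D$ is nonincreasing,
\[
\|\omega_k(f)\|_2\le3\sum_{l\ge k}\|M_l\|_J\le36L\int_0^{2^{-k}}\D(\epsilon)^{2/J}d\epsilon=:\varepsilon_k'\longrightarrow0 .
\]
For random weights, conditioning on them and rescaling gives $\E\omega_k(\sum w_jv_j)^2\le(\varepsilon_k')^2\E\sum w_j^2$.
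As $\delta$ is uniformly continuous, $\varepsilon_k=\varepsilon_k'+\omega_k(\delta)$ has the required properties.
\end{proof}

The next lemma is an instance of a familiar convexity argument for Gaussian measures.

\begin{lem}\label{lem:atoms}
If $Z_1,Z_2$ are independent centred Gaussian processes with continuous paths and unit variances, then $\Lambda(K)$ has no atoms, where $K=\sqrt a\,Z_1^2+\sqrt{1-a}\,Z_2^2$.
\end{lem}
\begin{proof}
By symmetry, assume $a>0$.
The covariance function $\rho$ of $Z_1$ is continuous.
For $t_0\in\T$, write $Z_1=g\rho(t_0,\cdot)+Y$, where $g=Z_1(t_0)$ is standard normal and independent of $(Y,Z_2)$.
Given $(Y,Z_2)$, each $K(t)$ is a polynomial in $g$ of degree at most two, in which $g^2$ has the coefficient $\sqrt a\,\rho(t_0,t)^2$.
Hence the integral of $K$ is strictly convex in $g$.
So is the maximum of $K$ over a closed ball around $t_0$ on which $\rho(t_0,\cdot)>0$, because this maximum is attained.
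A strictly convex function takes each value at most twice, so these variables have no atoms.
Finitely many such balls cover $\T$, and $\sup_\T K$ always equals one of the corresponding maxima.
\end{proof}

\begin{prop}\label{prop:reduction}
For each $n$, let $z$ be a sample of curves, with $W_i,R_i$ as in \eqref{eq:WR}.
Let $\G$ be a $\sigma$-field, and let $c_1,c_2$ be covariance functions with $\sigma_i(t)=\sqrt{c_i(t,t)}>0$ for all $t$.
Suppose that
\begin{enumerate}[label=(\alph*)]
\item $z_1,\dots,z_n,W_1,W_2$ are admissible;
\item for each finite subset of $\T$, the conditional law given $\G$ of $U_n=(W_1,W_2,R_1,R_2)$ on that subset almost surely converges weakly to the law of $U=(G_1,G_2,\sigma_1,\sigma_2)$ there, where $G_i\sim\GP(0,c_i)$ are independent.
\end{enumerate}
Then $U$ has a continuous version, $U_n\dto U$ in $C^4(\T)$, the function $F=F[c_1,c_2]$ is continuous, and
\[
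\sup_{u\in\br}\bigl|\Pr(\ell_n(z)\le u\mid\G)-F(u)\bigr|\pto0 .
\]
\end{prop}
\begin{proof}
The sample standard deviation is a seminorm on $\br^{n_i}$, bounded by $(n_i-1)^{-1/2}|\cdot|$.
The reverse triangle inequality therefore gives
\[
\omega_k(s_i)^2\le\frac1{n_i-1}\sum_{j\in\B_i}\omega_k(z_j)^2,\qquad
\omega_k(R_2)^2\le q\,\omega_k(s_2)^2+p\,\omega_k(s_3)^2 .
\]
By (a) and Lemma~\ref{lem:sum}, $\E\omega_k(R_i)^2\le2\varepsilon_k^2$, and so $\E\omega_k(U_n)^2\le6\varepsilon_k^2$.

Along any subsequence, let $A_n\in\G$ be events with $\Pr(A_n)\ge\theta>0$.
Then $\E[\omega_k(U_n)^2\mid A_n]\le6\varepsilon_k^2/\theta$.
For a bounded continuous function $h$ of the values at finitely many time points, (b) and dominated convergence give
\[
\bigl|\E[h(U_n)\mid A_n]-\E h(U)\bigr|\le\theta^{-1}\E\bigl|\E[h(U_n)\mid\G]-\E h(U)\bigr|\longrightarrow0 .
\]
By (F2), $U$ has a continuous version and $U_n\dto U$ under $\Pr(\cdot\mid A_n)$.
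The sure event gives the unconditional convergence.
The statistic $\ell_n(z)$ is a continuous function of $(U_n,a_n)$ on the open set where $R_1,R_2$ are everywhere positive, and $(U,a)$ lies in this set.
As $F$ is continuous by Lemma~\ref{lem:atoms},
\begin{equation}\label{eq:events}
\Pr(\ell_n(z)\le u\mid A_n)\longrightarrow F(u)\qquad\text{for all }u\in\br .
\end{equation}

Now fix $u$ and $\epsilon>0$, and take $A_n=\{\Pr(\ell_n(z)\le u\mid\G)>F(u)+\epsilon\}$.
If $\Pr(A_n)$ stayed away from zero along a subsequence, the left side of \eqref{eq:events} would exceed $F(u)+\epsilon$ there, which is impossible.
Thus $\Pr(A_n)\to0$.
Deviations below $F(u)-\epsilon$ are treated in the same way.
This proves convergence in probability at each $u$.
Monotonicity and a finite grid of quantiles of the continuous function $F$ make it uniform in $u$.
\end{proof}

It remains to check (a) and (b) for the three schemes.

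\subsection{Proof of Theorem~\ref{thm:null}}
Take $z=v$ and let $\G$ be trivial.
For any sample $z$,
\begin{equation}\label{eq:weights}
W_1=\sum_{j\in\B_1}\frac{z_j}{\sqrt{n_1}},\qquad
W_2=\sum_{j\in\B}\frac{\mathbf 1\{j\in\B_2\}-p}{\sqrt{Npq}}\,z_j ,
\end{equation}
and in both sums the squared coefficients add up to one.
This gives (a).
Since $W_2=\sqrt q\sqrt{n_2}\,\bar v_2-\sqrt p\sqrt{n_3}\,\bar v_3$, the multivariate central limit theorem and the law of large numbers give (b) with $c_1=\gamma_{1-2}$ and $c_2=\kappa_3\gamma_1+\kappa_2\gamma_2$.
Under $\mathcal H_0$ we have $y=v$, so Proposition~\ref{prop:reduction} proves the first claim.

Under $\mathcal H_1$, passing from $v$ to $y$ leaves $R_1,R_2$ unchanged and adds $\sqrt{n_1}\,\delta$ to $W_1$ and $\sqrt{Npq}\,\delta$ to $W_2$.
Choose a ball on which $|\delta|$ is bounded away from zero.
Because $U_n\dto U$ for the sample $v$, both ratios $|W_i/R_i|$ for the sample $y$ tend to infinity in probability, uniformly on this ball.
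As $\sqrt{a_n}+\sqrt{1-a_n}\ge1$, it follows that $\ell_n(y)\pto\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}
Here and in the next proof, we realize the three blocks as initial segments of three independent i.i.d.\ sequences, and we let $\G$ be the $\sigma$-field generated by these sequences.
This changes none of the laws in question.
We use the variance formula for simple random sampling: if $Q$ is a uniform random $m$-subset of $\B$ and the real numbers $f_j$, $j\in\B$, have average $\bar f$, then
\begin{equation}\label{eq:srs}
\var\sum_{j\in Q}f_j=\frac{m(N-m)}{N-1}\,\tau_f^2\le m\,\tau_f^2,\qquad
\tau_f^2=\frac1N\sum_{j\in\B}(f_j-\bar f)^2 .
\end{equation}

\emph{Admissibility.}
Take $z=y^*$ and put $e_j=\mathbf 1\{j\in\pi(\B_2)\}$.
Each $y_j^*$ is admissible by \eqref{eq:y}.
In
\[
W_1=\sum_{j\in\B_1}\frac{\xi_j}{\sqrt{n_1}}\,y_j,\qquad
W_2=\sum_{j\in\B}\frac{e_j-p}{\sqrt{Npq}}\,y_j,
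\]
the squared weights add up to one.
The coefficients of $\delta$ are $\sum_{\B_1}\xi_j/\sqrt{n_1}$ and $\sum_{\B_2}(e_j-p)/\sqrt{Npq}$.
The first has second moment one.
The second has second moment at most $p$, by \eqref{eq:srs} with $f_j=\mathbf 1\{j\in\B_2\}$.
This gives (a).

For (b), fix time points $t_1,\dots,t_d$.
By the strong law, almost surely the first and second empirical moments of $(y_j(t_l))_{l\le d}$ in each block converge to their expectations, and $\max_{j\in\B_i}y_j(t_l)^2=o(n_i)$.
Fix such data.
Then $W_1$ and $W_2$ are independent, so by the Cram\'er--Wold device it suffices to treat each $\sum_l\lambda_lW_i(t_l)$ and each $R_i(t_l)$ separately.

\emph{Complete pairs.}
The averages $n_1^{-1}\sum_{\B_1}y_j(t_l)y_j(t_{l'})$ tend to $c_1^*(t_l,t_{l'})$.
The summands of $\sum_l\lambda_lW_1(t_l)$ are independent, centred and uniformly $o(1)$, so Lindeberg's theorem gives the required normal limit.
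Since $\xi_j^2=1$, we also obtain
\[
R_1(t_l)^2=\frac1{n_1-1}\Bigl(\sum_{j\in\B_1}y_j(t_l)^2-W_1(t_l)^2\Bigr)\pto c_1^*(t_l,t_l).
\]

\emph{Unpaired curves.}
Let $\bar y$ be the average of the $y_j$ over $\B$.
By \eqref{eq:y}, $\bar y\to\kappa_2\delta$ at the chosen points, and the pooled empirical covariance tends to $c_2^*$ there.
With $f_j=\sum_l\lambda_l(y_j(t_l)-\bar y(t_l))$, the identity $\sum_\B(e_j-p)=0$ gives
\[
\sum_l\lambda_lW_2(t_l)=\sum_{j\in\B}\frac{e_j-p}{\sqrt{Npq}}\,f_j ,
\]
where $\bar f=0$, $\max_jf_j^2=o(N)$ and $\tau_f^2\to\sum_{l,l'}\lambda_l\lambda_{l'}c_2^*(t_l,t_{l'})$.
Following \citet{hajek}, draw an independent $M\sim\mathrm{Bin}(N,p)$, and let $\tilde e_j$ indicate that $j$ is among the first $M$ entries of the list $\pi(n_1+1),\dots,\pi(n)$.
The $\tilde e_j$ are i.i.d.\ Bernoulli variables with mean $p$.
Given $M$, the sum $\sum_j(e_j-\tilde e_j)f_j$ is, up to sign, a sum over a uniform random subset of size $|M-n_2|$.
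It is centred, so \eqref{eq:srs} yields
\[
\E\Bigl(\sum_{j\in\B}(e_j-\tilde e_j)f_j\Bigr)^2\le\tau_f^2\,\E|M-n_2|\le\tau_f^2\sqrt N=o(N).
\]
We may therefore replace $e_j$ by $\tilde e_j$, and Lindeberg's theorem again gives the required normal limit.

Finally, let $t=t_l$, $i\in\{2,3\}$ and $r\in\{1,2\}$.
The average of $y_j^*(t)^r$ over $\B_i$ has expectation $N^{-1}\sum_\B y_j(t)^r$.
By \eqref{eq:srs}, its variance is at most $(n_iN)^{-1}\sum_\B y_j(t)^{2r}$.
This tends to zero because $\sum_\B y_j(t)^2=O(N)$ and $\max_\B y_j(t)^2=o(N)$.
Hence $s_2^2(t)$, $s_3^2(t)$ and $R_2(t)^2$ all tend to $c_2^*(t,t)$ in probability.
This gives (b), and Proposition~\ref{prop:reduction} applies. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}
Take $z=y^{\mathcal P}$ in its usual multiplier representation.
With i.i.d.\ standard normal $g_{jl}$, independent of the data, and $\bar g_j=n_i^{-1}\sum_{l\in\B_i}g_{jl}$, this is
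\[
y_j^{\mathcal P}=\sum_{l\in\B_i}\frac{g_{jl}}{\sqrt{n_i-1}}\,(y_l-\bar y_i)
=\sum_{l\in\B_i}\frac{g_{jl}-\bar g_j}{\sqrt{n_i-1}}\,v_l,\qquad j\in\B_i .
\]
The weight vectors belonging to different $j$ are independent and centred, and each has expected squared length one.
By \eqref{eq:weights}, the weight vectors of $W_1$ and $W_2$ also have expected squared length one.
This gives (a).

Given the data, $W_1\sim\GP(0,\hat c_1)$ and $W_2\sim\GP(0,q\hat c_2+p\hat c_3)$ are independent, and $s_i^2(t)$ has the law of $\hat c_i(t,t)\chi^2_{n_i-1}/(n_i-1)$.
At each pair of time points, $(\hat c_1,\hat c_2,\hat c_3)\to(\gamma_{1-2},\gamma_1,\gamma_2)$ almost surely.
This gives (b) with $c_1=\gamma_{1-2}$ and $c_2=\kappa_3\gamma_1+\kappa_2\gamma_2$, and Proposition~\ref{prop:reduction} applies. \qed

\subsection{Proofs of Proposition~\ref{prop:counter} and Corollary~\ref{cor:tests}}\label{sec:rest}
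\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\T=[0,1]$ with the Euclidean metric, $n_1=n_2=n_3$, $a_n=1/2$ and $\delta\equiv\mu>0$.
Take independent standard normal $g_i,g_i',g_i''$ for $i=1,2$, and set $V_i(t)=g_i'\cos(\pi t)+g_i''\sin(\pi t)$.
Assumption~\ref{ass} holds with $J=4$.
The law $F[\gamma_{1-2},\kappa_2\gamma_1+\kappa_3\gamma_2]$ is obtained from $Z_i=V_i$ and does not depend on $\mu$.
The law $F[c_1^*,c_2^*]$ is obtained from
\[
Z_i=\sqrt{1-\theta_i}\,V_i+\sqrt{\theta_i}\,g_i,\qquad
\theta_1=\frac{\mu^2}{2+\mu^2},\quad\theta_2=\frac{\mu^2}{4+\mu^2}.
\]
For both choices of $\Lambda$, it tends to the law of $H=(g_1^2+g_2^2)/\sqrt2$ as $\mu\to\infty$.
However, the integral of $(V_1^2+V_2^2)/\sqrt2$ has variance $1$, whereas $\var H=2$.
The supremum of $(V_1^2+V_2^2)/\sqrt2$ has a larger mean than $H$, since the values at $0$ and $1/2$ are independent copies of $H$.
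So in both cases the two laws differ for all large $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
Let $F$ be the continuous limit of the conditional distribution function, and let $\Delta_n\pto0$ be the uniform distance between the two.
The test rejects if $F(\ell_n(y))>1-\alpha+\Delta_n$ and does not reject if $F(\ell_n(y))<1-\alpha-\Delta_n$.
By Theorem~\ref{thm:null}, $F(\ell_n(y))\pto1$ under $\mathcal H_1$, which gives consistency.
Under $\mathcal H_0$, each of the conditions $\kappa_2=\kappa_3$ and $\gamma_1=\gamma_2$ implies $F=F_0$.
Then $F(\ell_n(y))$ is asymptotically uniform on $[0,1]$, and the rejection probability tends to $\alpha$.
For complete data, delete $W_2$ and $R_2$ from all proofs and note that $c_1^*=\gamma_{1-2}$ under $\mathcal H_0$.
\end{proof}

The same argument applies to the bootstrap tests, for which $F=F_0$ by Theorem~\ref{thm:boot}.

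\end{document}
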